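# Bounded Degree Survivable Network Design: Additive Violation $r_{max}+O(\log n)$ at Twice the Optimal Cost, and $r_{max}+O(1)$ without Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the MINIMUM BOUNDED-DEGREE STEINER NETWORK problem, the input is an undirected graph on $n$ vertices with nonnegative edge costs, connectivity requirements $r_{uv}$ and integer degree bounds $B_v$. We seek a cheapest subgraph that respects the bounds and has $r_{uv}$ edge-disjoint paths between every pair $u,v$. Let $r_{max}$ be the largest requirement. At cost $2\,\mathrm{OPT}$, Lau and Singh obtained additive degree violation $6r_{max}+3$, and Lau and Zhou reduced it to $3r_{max}$. We lower the coefficient of $r_{max}$ to one. For feasible instances we give two deterministic polynomial time algorithms:

- The first has cost at most $2\,\mathrm{OPT}$ and degree violation at most $r_{max}+\lfloor\log_2 n\rfloor+2$.

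- The second, for any $\alpha\ge 8$, has cost at most $\alpha\,\mathrm{OPT}$ and degree violation less than $(1+11/\alpha)r_{max}+21/2$. In particular, violation $r_{max}+10$ is achievable when there are no costs.

Both guarantees hold against the natural linear programming relaxation. We show that rounding this relaxation can require violation $r_{max}$, whatever the cost. This determines its additive integrality gap for the degrees to within 10.

## 1. INTRODUCTION

A survivable network must keep its terminals connected when some links fail, while each of its nodes can serve only a limited number of links. Degree-bounded network design studies these two demands together with the cost of the network.

Let $G=(V,E)$ be an undirected graph with $n$ vertices and costs $c_e\ge 0$. Parallel edges are allowed, and each edge may be used once. Given nonnegative integers $r_{uv}$, a *Steiner network* is a subgraph with $r_{uv}$ edge-disjoint paths between $u$ and $v$ for every pair. The MINIMUM BOUNDED-DEGREE STEINER NETWORK problem asks for a cheapest Steiner network in which each vertex $v$ has degree at most a given integer $B_v$.

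Deciding feasibility is NP-hard, so we allow the degree of $v$ to exceed $B_v$ and call the excess the *violation*. Write $r_{max}=\max r_{uv}\ge1$. We assume throughout that the linear programming relaxation in Section 2.1 is feasible, and denote its optimum by $\mathrm{LP}^*\le\mathrm{OPT}$. Our first result keeps the cost factor two.

**THEOREM 1.1.** *There is a polynomial time algorithm that returns a Steiner network of cost at most $2\,\mathrm{LP}^*$ in which every vertex $v$ has degree at most $B_v+r_{max}+\lfloor\log_2 n\rfloor+2$.*

With a larger cost factor, the dependence on $n$ disappears.

**THEOREM 1.2.** *There is a polynomial time algorithm that, given a rational $\alpha\ge8$, returns a Steiner network of cost at most $\alpha\,\mathrm{LP}^*$ in which every vertex $v$ has degree less than $B_v+(1+11/\alpha)r_{max}+21/2$. For $\alpha=22r_{max}$ the violation is at most $r_{max}+10$.*

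At cost $2\,\mathrm{OPT}$, Lau and Singh [11] proved violation $6r_{max}+3$. The best previous degree guarantee is $\min\{B_v+3r_{max},\,2B_v+2\}$, due to Lau and Zhou [12], and we know of no better published guarantee without costs. Theorem 1.1 improves their additive bound, at the same cost, whenever $r_{max}>1+\frac12\log_2 n$. Without costs, Theorem 1.2 improves it for all $n$ and all $r_{max}\ge6$.

The coefficient of $r_{max}$ cannot be lowered further by rounding this relaxation. The example in [11] forces violation $r_{max}/2$, and a chain of copies of it gives the following.

**THEOREM 1.3.** *For every $r\ge1$ there is an instance with $r_{max}=r$ and $O(r^2)$ vertices whose relaxation is feasible, but in which every Steiner network violates some degree bound by at least $r$.*

### 1.1 Techniques

Both algorithms use iterative rounding and relaxation [8, 10, 11]. Call an edge *heavy* if its value $x_e$ is at least $\frac12$, and *light* otherwise. As in [11], the difficulty is that rounding up a heavy edge raises the degrees of its endpoints.

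The first algorithm measures a vertex by
$$\phi_v=\sum_{e\in\delta(v)}\min\{x_e,1-x_e\}.$$
This is what $v$ loses if its heavy edges are rounded up and its light edges are doubled. By counting inside a single minimal tight set, we find a vertex with $\phi_v\le r_{max}+2$. The count uses the fractional tokens of Nagarajan, Ravi and Singh [14], in a form close to that of Chekuri and Rukkanchanunt [4].

For this count, the bound that remains on the light edges of $v$ must never drop below one. Louis and Vishnoi [13] keep residual bounds at least one by declining to round certain edges. We round these edges and let the bound stay at one. A single additional linear constraint with exponential weights limits how often this happens at any vertex. Such weights are familiar from online load balancing [1].

The second algorithm sets aside certain cycles of edges of value $\frac12$. A cycle crosses every cut an even number of times, so the residual requirements stay integral. At the end we buy these edges, but we may omit any one edge from each cycle. We choose the omitted edges together, using Hall's theorem, so that the cycles add at most $r_{max}+\frac12$ to the violation at any vertex.

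### 1.2 Related Work

Jain [8] gave a 2-approximation for Steiner networks without degree bounds. Fürer and Raghavachari [5] obtained violation one for Steiner trees without costs. For spanning trees of optimal cost, Goemans [6] obtained violation two, and Singh and Lau [15] violation one.

For Steiner networks of cost $2\,\mathrm{OPT}$, Lau, Naor, Salavatipour and Singh [10] obtained degree $2B_v+3$, which Louis and Vishnoi [13] improved to $2B_v+2$. The additive bounds of [11, 12] are the work closest to ours. Bansal, Khandekar and Nagarajan [2] used fractional tokens for directed problems. For $k$-edge-connected spanning subgraphs, Kumar and Swamy [9], following Hershkowitz, Klein and Zenklusen [7], obtain constant degree violation by giving up a constant amount of connectivity. Our algorithms meet all connectivity requirements in full.

## 2. STEINER NETWORKS AT TWICE THE OPTIMAL COST

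### 2.1 Background

Write $r=r_{max}$. Let $f(S)=\max_{u\in S,v\notin S}r_{uv}$, with $f(\emptyset)=f(V)=0$. A set function $g$ is *weakly supermodular* if all sets $X,Y$ satisfy
$$g(X)+g(Y)\le g(X\cap Y)+g(X\cup Y)\quad\text{or}\quad g(X)+g(Y)\le g(X\setminus Y)+g(Y\setminus X).$$
The function $f$ has this property [8]. The cut function of a graph with nonnegative weights satisfies the reverse of both inequalities, so subtracting it preserves the property.

During our algorithms, $E$ is the set of undecided edges. The edges of $E$ with exactly one end in $S$ form $\delta(S)$, and those with both ends in $S$ form $E[S]$. For $A\subseteq E$, let $x(A)=\sum_{e\in A}x_e$, and let $\chi(A)$ be the characteristic vector of $A$. The relaxation is
$$
\begin{array}{llll}
\text{(LP)}&\text{minimize}&\sum_{e\in E}c_ex_e\\
&\text{subject to}&x(\delta(S))\ge g(S)&\forall S\subseteq V\\
&&x(\delta(v))\le b_v&\forall v\in W\\
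&&0\le x_e\le1&\forall e\in E.
\end{array}
$$
Initially $g=f$, $W=V$ and $b_v=B_v$. Later $g$ is $f$ minus an integer-valued cut function. Hence $g$ is always integral, weakly supermodular and at most $r$. The cut constraints can be separated by minimum cut computations, so a basic optimal solution can be found in polynomial time. We say that a weighted edge set *covers* $g$ if it gives every cut $S$ weight at least $g(S)$.

A set $S$ is *tight* if $x(\delta(S))=g(S)$. Jain [8] showed that if $x>0$ covers $g$, then the cuts of a maximal laminar family of tight sets span the cuts of all tight sets. This gives the following standard fact.

**LEMMA 2.1.** *Let $x$ be a basic solution of (LP), possibly with further linear inequalities added, such that $0<x_e<1$ for all $e$. There is a laminar family $\mathcal L$ of tight sets such that the vectors $\chi(\delta(S))$, $S\in\mathcal L$, together with the rows of some tight degree constraints and tight added inequalities, form a basis of $\mathbb R^E$.*

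We view $\mathcal L\cup\{V\}$ as a tree ordered by inclusion. A set *owns* those of its vertices that lie in none of its children. An edge is *inner* for a set $R$ if it lies inside $R$ but inside no child of $R$. The set $R$ collects the following tokens:

- $x_e$ from each edge of $\delta(R)$ whose end in $R$ is owned by $R$;
- $1-jx_e$ from each inner edge, where $j\in\{0,1,2\}$ is the number of its ends that lie in children of $R$.

Let $N(R)$ be the total. If $R$ has children $R_i$, then comparing the contributions of each edge gives
$$N(R)=|E[R]|+g(R)-\sum_i\big(|E[R_i]|+g(R_i)\big).$$
So $N(R)$ is an integer. Summing over the subtree of a set $S\in\mathcal L\cup\{V\}$ gives
$$\sum_{R\subseteq S}N(R)=|E[S]|+g(S).\tag{1}$$

For $T'=\emptyset$, the next lemma is the argument of [14, 4].

**LEMMA 2.2.** *Let $R\in\mathcal L$, and suppose all edges of $E[R]$ are light. Let $T'$ be a set of vertices owned by $R$. Suppose each $u\in T'$ has its own degree row $\chi(D_u)$ in the basis, where $D_u\subseteq\delta(u)$ and $x(D_u)\ge1$. Then $N(R)\ge|T'|+1$.*

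PROOF. An inner edge with $2-j$ owned ends gives $1-jx_e>(2-j)x_e$ tokens. An edge leaving $R$ from an owned vertex gives $x_e$. Hence
$$N(R)\ge\sum_{u\in T'}x(D_u)\ge|T'|.$$
If the first inequality is an equality, then there are no inner edges, and the sets $D_u$ partition the edges that leave $R$ from owned vertices. Then $\chi(\delta(R))=\sum_i\chi(\delta(R_i))+\sum_{u\in T'}\chi(D_u)$, contradicting independence. So the inequality is strict, and the lemma follows because $N(R)$ is an integer. □

### 2.2 Iterative Algorithm

A vertex that has left $W$ is called *released*. A released vertex $v$ has an edge set $D_v\subseteq\delta(v)$ and an integer *quota* $q_v$, which may become negative. An edge that leaves $E$ also leaves every set $D_v$. Let $P$ be the set of released vertices with $q_v\le2$. We add to (LP) the constraints
$$x(D_v)\le\tfrac12\max\{q_v,2\}\qquad\text{for every released }v,\tag{2}$$
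$$\sum_{v\in P}2^{\,2-q_v}\,x(D_v)\le|P|.\tag{3}$$

> **Algorithm 1**
>
> 1. Set $F\leftarrow\emptyset$, $g\leftarrow f$, $W\leftarrow V$ and $b_v\leftarrow B_v$.
> 2. While $F$ is not a Steiner network, find a basic optimal solution $x$ of (LP) with (2) and (3). Perform the first applicable step, once.
>
>    (a) *Deleting an edge.* If $x_e=0$, delete $e$.
>
>    (b) *Picking an edge.* If $x_e=1$, or if $e$ is heavy and has no end in $W$, move $e$ from $E$ to $F$ and set $g(S)\leftarrow f(S)-|\delta_F(S)|$. Decrease $b_v$ by one for each end $v\in W$. Decrease $q_v$ by one for each $v$ whose set $D_v$ contained $e$.
>
>    (c) *Releasing a vertex.* If $v\in W$ has $\phi_v\le r+2$, remove $v$ from $W$. Let $D_v$ be the set of light edges at $v$, and set $q_v\leftarrow\lceil2x(D_v)\rceil$.
> 3. Return $F$.

The analysis rests on the following lemma, which we prove in Section 2.3.

**LEMMA 2.3.** *In every iteration of Algorithm 1, one of the three steps applies.*

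PROOF OF THEOREM 1.1. We first check that after each step, the restriction of $x$ to the remaining edges is feasible. Only (2) and (3) need attention.

- When $v$ is released, $x(D_v)\le q_v/2$. If $q_v\in\{0,1,2\}$, the left side of (3) grows by at most $2^{1-q_v}q_v\le1$, and the right side grows by one.
- When an edge of $D_v$ is picked with $q_v\ge3$, the value $x(D_v)$ drops by at least $\frac12$, so (2) still holds. If $v$ now joins $P$, it adds at most one to the left side of (3).
- When an edge of $D_v$ is picked with $q_v\le2$, the value $x(D_v)\le1$ drops by at least $\frac12$, so it is at least halved. Its coefficient in (3) doubles.

Every picked edge is heavy, so $c(F)$ plus twice the current optimum never increases. Thus $c(F)\le2\,\mathrm{LP}^*$.

If an edge of $D_v$ is picked while $q_v\le2$, then (3) gives $2^{1-q_v}\le n$. Hence $q_v\ge-\lfloor\log_2n\rfloor$ at all times. In particular, the coefficients in (3) are at most $4n$. Each iteration removes an edge from $E$ or a vertex from $W$, so the running time is polynomial.

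While $v\in W$, it has exactly $B_v-b_v$ picked edges, and $b_v\ge0$. Suppose $v$ is released with $h$ heavy edges. At that moment
$$h+2x(D_v)=x(\delta(v))+\phi_v\le b_v+r+2.$$
The right side is an integer, so the initial quota satisfies $h+q_v\le b_v+r+2$. Afterwards $v$ receives at most these $h$ edges and $q_v+\lfloor\log_2n\rfloor$ edges of $D_v$. Its final degree is therefore at most $B_v+r+2+\lfloor\log_2n\rfloor$. □

### 2.3 A Local Counting Argument

We prove Lemma 2.3. Suppose Steps 2(a) and 2(b) do not apply. Then $0<x_e<1$ for all $e$, and every heavy edge has an end in $W$.

Take a basis as in Lemma 2.1. Let $T$ be the set of vertices whose degree constraint or constraint (2) is in the basis. Let $T_R$ be the set of vertices of $T$ owned by $R$. By (2), every released $u\in T$ has $x(D_u)\ge1$.

Let $S$ be a minimal member of $\mathcal L\cup\{V\}$ that meets $W$. If $W=\emptyset$, let $S=V$.

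**CLAIM 2.4.** $N(S)\le g(S)+|T_S|+1$.

PROOF. Let $k$ be the number of sets of $\mathcal L$ properly contained in $S$. These sets avoid $W$, so Lemma 2.2 applies to each of them. By (1),
$$|E[S]|+g(S)\ge N(S)+k+|T\cap S|-|T_S|.$$
The columns of the basis matrix indexed by $E[S]$ are independent. They can be nonzero only in the rows of those $k$ sets, the rows of $T\cap S$, and the row of (3). Hence $|E[S]|\le k+|T\cap S|+1$, and the claim follows. □

**Case 1: $W\ne\emptyset$.** The set $S$ owns every vertex of $W\cap S$. We distribute the tokens of $S$ as follows. Each $v\in W\cap S$ takes $\min\{x_e,1-x_e\}$ from each edge at $v$. Each released $u\in T_S$ takes $x_e$ from each edge of $D_u$. Every edge has enough tokens for this:

- An edge leaving $S$ from an owned vertex gives $x_e$, and at most $x_e$ is taken.
- A light inner edge gives $1-jx_e>(2-j)x_e$, and each owned end takes at most $x_e$.
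- A heavy inner edge has an owned end in $W$, which takes $1-x_e$. If its other end lies in a child, the edge gives exactly $1-x_e$. Otherwise it gives 1, and the other end takes at most $x_e$.

Thus $N(S)\ge\sum_{v\in W\cap S}\phi_v+|T_S\setminus W|$. By Claim 2.4,
$$\sum_{v\in W\cap S}\phi_v\le r+|W\cap S|+1.$$
So some $v\in W$ has $\phi_v\le r+2$, and Step 2(c) applies.

**Case 2: $W=\emptyset$.** Now all edges are light, and we derive a contradiction. Let $I$ be the set of inner edges of $V$. If $V$ has a child, then $I$ contains the cut of that child. Otherwise $I=E$, and some requirement is still unmet. In both cases $x(I)\ge1$, so $|I|\ge3$.

Partition the ends of the edges of $I$ into groups. The ends in each child $R_i$ form a group. The ends at $u$ of the edges of $D_u$ form a group for each $u\in T_V$. Each of the remaining $m$ ends forms its own group. Then
$$2\big(N(V)-|T_V|\big)=\sum_i\sum_{e\in\delta(R_i)}(1-2x_e)+\sum_{u\in T_V}(|D_u|-2)+m.$$
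Each group contributes a positive integer to the right side. By Claim 2.4 the left side is at most two, so there are at most two groups.

The two ends of an edge lie in different groups. Hence there are exactly two groups, and each contains one end of every edge of $I$. Neither is a singleton, since $|I|\ge3$. So two rows of the basis equal $\chi(I)$, a contradiction. This proves Lemma 2.3. □

## 3. A VIOLATION INDEPENDENT OF THE NUMBER OF VERTICES

We now prove Theorem 1.2. Put $\theta=1/\alpha\le\frac18$ and $\Delta=10+11\theta r$. We use (LP) with no added inequalities. The bounds $b_v$ may become half-integral.

### 3.1 Algorithm

Besides $F$, the algorithm keeps an auxiliary multigraph $Z$ on $V$ that is a union of closed walks. Define
$$\kappa(S)=|\delta_F(S)|+\tfrac12|\delta_Z(S)|,\qquad g=f-\kappa.$$
The cut function $\kappa$ is integer-valued. Call two vertices equivalent if $\kappa(S)\ge r$ for every set $S$ that separates them. This is an equivalence relation, and we refer to its *classes*.

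A *link* is a pair of distinct edges $ay,\ y'a'\in E$ of value $\frac12$, with $a,a'\in W$, for which there is a set $Y\subseteq V\setminus W$ such that

- $y,y'\in Y$ (possibly $y=y'$) and $g(Y)=1$;
- no other edge of $E$ has an end in $Y$.

We call $Y$ a *witness*, and say that the two edges are *anchored* at $a$ and $a'$ respectively.

Links can be found in polynomial time. For each candidate pair, we maximize $g$ over the sets that contain $y,y'$ and avoid $W$ and the ends of all other edges. This takes one minimum cut computation for each ordered pair of terminals. A positive maximum equals one, because $x$ covers $g$.

Distinct links share no edge. If they did, with witnesses $Y$ and $Y'$, then the sets $Y\cap Y'$, $Y\setminus Y'$ and $Y'\setminus Y$ would have cut value $\frac12$, and $Y\cup Y'$ would have cut value $\frac32$. As $g$ is integral and $g(Y)+g(Y')=2$, this contradicts weak supermodularity.

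The *link graph* is a multigraph on the classes. It has one edge for each link whose anchors lie in different classes. Two parallel edges count as a cycle.

> **Algorithm 2**
>
> 1. Set $F,Z\leftarrow\emptyset$, $W\leftarrow V$ and $b_v\leftarrow B_v$.
> 2. While $E\ne\emptyset$, find a basic optimal solution $x$ of (LP) with $g=f-\kappa$. Perform the first applicable step, once.
>
>    (a) *Deleting an edge.* If $x_e=0$, delete $e$.
>
>    (b) *Picking an edge.* If $x_e=1$, or if $x_e\ge\theta$ and $e$ has no end in $W$, move $e$ from $E$ to $F$. Decrease $b_v$ by one for each end $v\in W$.
>
>    (c) *Dropping a bound.* If $v\in W$ has $|\delta(v)|<b_v+\Delta$, remove $v$ from $W$.
>
>    (d) *Freezing a cycle.* Suppose the link graph has a simple cycle. List its links as $\{a_iy_i,\ y_i'a_i'\}$, $i=1,\dots,k$, with $a_i'$ equivalent to $a_{i+1}$ (indices modulo $k$). Add the closed walk $a_1y_1y_1'a_1'a_2y_2\cdots a_k'a_1$ to $Z$, omitting loops. Remove the $2k$ link edges from $E$, and record them as a *ring*. Decrease $b_v$ by $\frac12$ for each of these edges anchored at $v$.
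> 3. Omit at most one edge from each ring, as in Lemma 3.2. Return $F$ together with all other ring edges.

After every step, the restriction of $x$ to the remaining edges is feasible. The next lemma shows that the omissions in Step 3 are safe.

**LEMMA 3.1.** *Suppose Step 2(d) creates a ring $C$ and changes $g$ to $g'$. If $J\subseteq E\setminus C$ covers $g'$, then $J\cup(C\setminus\{e\})$ covers $g$ for every $e\in C$.*

PROOF. Give weight one to the edges of $J$ and weight $\frac12$ to the edges of the new closed walk. This weighting covers $g$. We delete from it the edges of the walk that are not in $C$.

An edge $a_i'a_{i+1}$ joins equivalent vertices. It crosses only sets with $g\le0$, so it can be deleted.

Next delete the edges $y_iy_i'$ one at a time. Let $z$ be the weighting just after $y_iy_i'$ is deleted, and let $Y$ be a witness of the $i$th link. The only edges of $z$ that meet $Y$ are the two edges of this link. So $z$ and $x$ give the same cut value to every subset of $Y$. Hence $z$ satisfies the constraints of all subsets of $Y$, and that of $Y$ with equality. It also satisfies the constraints of sets that contain or avoid $Y$, because the deleted edge does not cross them.

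Now let $X$ be any set. If $g(X)+g(Y)\le g(X\cap Y)+g(X\cup Y)$, then, writing $z(\cdot)$ for cut values,
$$z(X)+z(Y)\ge z(X\cap Y)+z(X\cup Y)\ge g(X)+g(Y).$$
Thus $z(X)\ge g(X)$. In the other case, the same computation applies to $X\setminus Y$ and $Y\setminus X$.

It follows that $J$ together with weight $\frac12$ on $C$ covers $g$. If $j$ edges of $C$ cross a set $X$, then integrality gives
$$g(X)-|\delta_J(X)|\le\lfloor j/2\rfloor\le\max\{j-1,0\}.$$
So any one edge of $C$ may be omitted. □

**LEMMA 3.2.** *Let $m_v$ be the number of ring edges anchored at $v$. In polynomial time we can omit at most one edge from each ring so that, for every $v$, at most $m_v/2+r+\frac12$ edges anchored at $v$ remain.*

PROOF. For a ring $C$ and a set $U\subseteq V$, let $m_C(U)$ be the number of edges of $C$ anchored in $U$. Put $\rho_C(U)=\max\{m_C(U)/2-1,\,0\}$. We claim that
$$\sum_C\rho_C(U)\le r(|U|-1)\qquad\text{for all }U\ne\emptyset.\tag{4}$$
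We split $U$ along small cuts, as in the familiar bound on the size of a graph with no highly edge-connected subgraph (see [3]).

Use induction on $|U|$. If all terms vanish, there is nothing to prove. Otherwise let $C^*$ be the last ring created with $m_{C^*}(U)\ge3$. It came from a simple cycle, so at most two of its edges were anchored in any one class. Thus, just before its creation, $U$ contained two inequivalent vertices. Some set $X$ with $\kappa(X)\le r-1$ separated them.

Let $U_1=U\cap X$ and $U_2=U\setminus X$. Each earlier ring with anchors in both $U_1$ and $U_2$ contributed at least one to $\kappa(X)$. So at most $r$ rings, up to and including $C^*$, have anchors in both. For these rings, $\rho_C(U)\le\rho_C(U_1)+\rho_C(U_2)+1$. For the other rings up to $C^*$, this holds without the added one. Later rings have $\rho_C(U)=0$. By induction,
$$\sum_C\rho_C(U)\le r(|U_1|-1)+r(|U_2|-1)+r,$$
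which proves (4).

Let each vertex $v$ demand $\max\{\lfloor m_v/2\rfloor-r,\,0\}$ rings that have an edge anchored at $v$. A nonempty set $U$ of vertices with positive demand has total demand at most
$$\sum_C m_C(U)/2-r|U|\le|\{C:m_C(U)>0\}|,$$
by (4). By Hall's theorem, all demands can be met with each ring assigned to at most one vertex. From each ring assigned to $v$, omit an edge anchored at $v$. At most $\lceil m_v/2\rceil+r$ edges anchored at $v$ remain. □

The last ingredient is proved in Section 3.2.

**LEMMA 3.3.** *In every iteration of Algorithm 2, one of the four steps applies.*

PROOF OF THEOREM 1.2. Each iteration shrinks $E$ or $W$, so the running time is polynomial. When $E=\emptyset$, feasibility means that $g\le0$. Going backwards through the iterations and using Lemma 3.1, we see that the output edges lying in the current set $E$ cover the current function $g$. Hence the output covers $f$, and it is a Steiner network by Menger's theorem.

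Every output edge had value at least $\theta$ when it left $E$. So the cost is at most $\alpha\,\mathrm{LP}^*$.

Suppose $p$ edges at $v$ are picked while $v\in W$. All edges at $v$ that are frozen during this time are anchored at $v$, and no edge is anchored at $v$ afterwards. So the last value of $b_v$ is $B_v-p-m_v/2\ge0$. Fewer than $b_v+\Delta$ edges remain at $v$ when it leaves $W$ or the loop ends. By Lemma 3.2, the final degree of $v$ is less than
$$p+\big(m_v/2+r+\tfrac12\big)+b_v+\Delta=B_v+r+11r/\alpha+\tfrac{21}2.$$
For $\alpha=22r$ this equals $B_v+r+11$, and degrees are integers. □

### 3.2 A Global Counting Argument

We prove Lemma 3.3. Suppose no step applies. Then $0<x_e<1$ for all $e$, every edge with no end in $W$ has value below $\theta$, and the link graph is a forest. Moreover, every $v\in W$ has
$$s_v:=\sum_{e\in\delta(v)}(1-x_e)\ge|\delta(v)|-b_v\ge\Delta.\tag{5}$$
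Without degree constraints, a nonzero basic solution has a heavy edge [8]. So $W\ne\emptyset$. We contradict (5) by showing that $\sum_{v\in W}s_v<\Delta|W|$.

Take a basis as in Lemma 2.1, with degree rows $T\subseteq W$. Then $|E|=|\mathcal L|+|T|$.

**The skeleton.** Let $\mathcal K$ be the tree formed by $V$ and the sets of $\mathcal L$ that meet $W$. The *territory* $U_S$ of a node $S\in\mathcal K$ is $S$ minus its children in $\mathcal K$. The territories partition $V$.

A node $S\ne V$ is *plain* if it has exactly one child in $\mathcal K$ and $U_S\cap W=\emptyset$. All other nodes are *special*. At most $|W|$ territories meet $W$, and they include those of all leaves of $\mathcal K$. So at most $|W|-1$ nodes have two or more children. Counting $V$, there are at most $2|W|$ special nodes.

The maximal sets of $\mathcal L$ that avoid $W$ are called *hanging*. Each lies within one territory. For a hanging set $Q$, let
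$$\sigma(Q)=\sum_{R\in\mathcal L,\ R\subseteq Q}\big(N(R)-1\big).$$
Every term is nonnegative by Lemma 2.2.

**Token assignment.** A *spoke* is a heavy edge with exactly one end in $W$. Its other end is its *tip*. We place tokens on the ends of each edge that is not inside a hanging set, by two rules.

1. A spoke puts two tokens on its tip and none on its end in $W$. Any other edge puts one token on each end.
2. If an end of $e$ lies in a hanging set, its tokens are reduced by $2x_e$.

Each of these ends outside $W$ holds a positive amount. A hanging set $Q$ holds a positive integer in total, because $x(\delta(Q))$ is a positive integer.

Let $t(S)$ be the number of tokens in $U_S$, plus $2\sigma(Q)$ for each hanging set $Q\subseteq U_S$. This is an integer. By (1), $\sigma(Q)$ equals $|E[Q]|+g(Q)$ minus the number of sets of $\mathcal L$ contained in $Q$. Therefore
$$\sum_{S\in\mathcal K}t(S)=2|E|-2|\mathcal L\setminus\mathcal K|=2\big(|\mathcal K|-1+|T|\big).$$
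Subtracting two for each plain node gives
$$\sum_{S\text{ special}}t(S)+\sum_{S\text{ plain}}\big(t(S)-2\big)<6|W|.\tag{6}$$

For a plain node $S$ with child $S'$ in $\mathcal K$, let $A_1$ be the set of edges between $U_S$ and $S'$. Let $A_2$ be the set of edges between $U_S$ and $V\setminus S$. Then
$$\chi(\delta(S))-\chi(\delta(S'))=\chi(A_2)-\chi(A_1).\tag{7}$$
In particular, $A_1\cup A_2\ne\emptyset$, and $x(A_2)-x(A_1)$ is an integer.

**CLAIM 3.4.** *The territory of a plain node holds at least two tokens.*

PROOF. Otherwise there are two possibilities. In the first, $U_S$ contains no hanging set and only one edge end. Then $x(A_2)-x(A_1)$ is not an integer.

In the second, $U_S$ contains one hanging set $Q$ and no edge end outside it. Then $\delta(Q)=A_1\cup A_2$. By (7) and independence, both $A_1$ and $A_2$ are nonempty. The sum and the difference of $x(A_1)$ and $x(A_2)$ are integers, so each $2x(A_i)$ is an integer. Hence each $A_i$ puts a positive integer number of tokens on $Q$, a contradiction. □

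Call a plain node $S$ *lean* if $t(S)=2$ and no light edge joins $U_S$ to $W$.

**CLAIM 3.5.** *If $S$ is lean, then one of the following holds.*

1. *The spokes with tips in $U_S$ are the two edges of a link whose anchors lie in different classes.*
2. *Every spoke with its tip in $U_S$ has value greater than $1-2\theta$.*

PROOF. By Claim 3.4, $U_S$ holds exactly two tokens, and $N(R)=1$ for every $R\in\mathcal L$ contained in $U_S$. Every light edge that meets $U_S$ has value below $\theta$.

Let $\tau_e=2$ for heavy edges and $\tau_e=1$ for light edges. For $R\in\mathcal L$ contained in $U_S$, define
$$h(R)=\sum_{e\in\delta(R)}(\tau_e-2x_e).$$
This is twice the co-requirement of [11], and it is a positive integer. If $R$ is hanging, $h(R)$ is the number of tokens it holds, so $h(R)\le2$.

We show that $h(R)\ge h(R_i)$ for every child $R_i$ of $R$. Each inner edge contributes more than $\frac12$ to $N(R)=1$, so $R$ has at most one inner edge. Consider the integer $h(R)-\sum_ih(R_i)$. Its only negative terms are $-(1-2x_e)$, one for each end of the inner edge $e$ that lies in a child. If there is at most one such end, the integer is nonnegative. If there are two, it is at least $-1$, and $R$ has at least two children. In both cases $h(R)\ge h(R_i)$ for all $i$. Consequently $h(R)\le2$ for every $R\in\mathcal L$ contained in $U_S$.

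Let $e$ be a spoke with its tip in $U_S$. If the tip were outside the hanging sets, it would hold both tokens of $U_S$. Then $A_1\cup A_2=\{e\}$, contradicting the integrality of $x(A_2)-x(A_1)$. So the tip is owned by some $Y\in\mathcal L$ contained in $U_S$.

The edge $e$ contributes at least $\frac12$ to $N(Y)=1$, so $Y$ has no inner edge. Let $A$ be the set of edges that leave $Y$ from owned vertices. Then $x(A)=1$. Writing $Y_i$ for the children of $Y$, we have
$$2\ge h(Y)=\sum_ih(Y_i)+\sum_{e'\in A}\tau_{e'}-2.$$
Hence $A\setminus\{e\}$ consists either of at most two light edges or of one heavy edge. In the first case $x_e>1-2\theta$.

In the second case, $A=\{e,e'\}$ with $x_e=x_{e'}=\frac12$, and $Y$ has no children. So $\{e,e'\}$ is a link with witness $Y$. Its tips hold both tokens of $U_S$, so $A_1\cup A_2=\{e,e'\}=\delta(Y)$. By (7) and independence, one of these edges is in $A_1$ and the other is in $A_2$. Thus $S$ separates the anchors. Since $g(S)\ge1$, we have $\kappa(S)<r$, and the anchors lie in different classes. □

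**Completing the count.** In $\sum_{v\in W}s_v$, each edge $e$ contributes $1-x_e$ for each of its ends in $W$. The tip of a spoke $e$ holds at least $2(1-x_e)$ tokens. We charge contributions to the left side of (6), at a rate of at most $\frac32$ per unit.

- An end in $W$ of an edge that is not a spoke contributes less than one. We charge it to its own token, which lies in a special territory.
- A spoke with its tip in a special territory is charged to the tokens on its tip.
- If $S$ is plain and $t(S)\ge3$, the spokes with tips in $U_S$ contribute at most $t(S)/2\le\frac32(t(S)-2)$.
- If $S$ is plain with $t(S)=2$ but is not lean, take a light edge $e$ from $U_S$ to $W$. Its end in $U_S$ holds at least $1-2x_e$ tokens, so the spokes with tips in $U_S$ contribute at most $\frac12+x_e$. We charge this to the token on the end of $e$ in $W$. The edge $e$ meets only one plain territory, so the total charge on that token is at most $(1-x_e)+(\frac12+x_e)=\frac32$.

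By (6) and Claim 3.4, these contributions sum to less than $9|W|$. It remains to consider spokes with tips in lean territories.

A lean node of the first kind in Claim 3.5 contributes exactly one. Distinct such nodes give distinct edges of the link graph. This graph is a forest whose edges join classes that meet $W$. So these nodes contribute less than $|W|$.

Finally, consider lean nodes of the second kind. The plain nodes form fewer than $2|W|$ maximal paths in $\mathcal K$, since each path lies directly above a different special node other than $V$. The territories of one path make up a set $S\setminus S'$ that avoids $W$, where $S,S'\in\mathcal L$. Spokes with tips in this set belong to $\delta(S)\cup\delta(S')$, which has total value at most $2r$. At most $8r/3$ of them have value greater than $1-2\theta\ge\frac34$, and each such spoke contributes less than $2\theta$. These nodes therefore contribute at most $\frac{32}3\theta r|W|$.

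Altogether, $\sum_{v\in W}s_v<(10+11\theta r)|W|=\Delta|W|$. This contradicts (5) and proves Lemma 3.3. □

**Integrality Gap Example.** We prove Theorem 1.3 by joining $r$ copies of the example of [11] in series. Take vertices $z_0,\dots,z_r$. For each $i=1,\dots,r$, add a layer of $2r$ new vertices, each adjacent to $z_{i-1}$ and $z_i$. Require $r$ paths between $z_0$ and $z_r$, and one path between $z_0$ and each layer vertex. Set every degree bound to half the degree of the vertex.

The vector with all entries $\frac12$ is feasible. Indeed, the graph is 2-edge-connected and has $2r$ edge-disjoint paths between $z_0$ and $z_r$.

In any Steiner network, at least $r$ vertices of each layer keep both their edges, and the others keep at least one. So the degrees of $z_0,\dots,z_r$ sum to at least $3r^2$, while their bounds sum to $2r^2$. Some $z_i$ has violation at least $\lceil r^2/(r+1)\rceil=r$. □

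## Concluding Remarks

The worst-case additive degree violation needed to round (LP) lies between $r_{max}$ and $r_{max}+10$. We have not obtained violation $r_{max}+O(1)$ together with cost $2\,\mathrm{OPT}$, and we leave this open. For small requirements, including Steiner forests, the bounds of [11, 12] remain better than ours. Theorem 1.3 concerns the relaxation only, so a smaller violation may be possible against the integral optimum.
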